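# Stability conditions and pole-angle bounds for feedback interconnections of distributed-parameter systems with finite negative imaginary defect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khong, Petersen and Rantzer showed that two static integral quadratic constraints (IQCs) characterise stability, along a gain homotopy, of a negative imaginary system in feedback with a strictly negative imaginary one. Their theorem is extended here to differences of negative imaginary systems with finite DC and instantaneous gains. The DC gain of the subtracted part is called the defect. The same two IQCs, with the gains shifted by the defects, are necessary and sufficient for all closed loops with the given static data to be uniformly bounded on the positive real axis. They imply that the angles between the unstable poles and the imaginary axis are weakly majorised by finitely many explicit angles. The resulting bound on the total angle is attained when one system is static, and is always within a factor of four of the worst case. Static tests for internal stability follow for symmetric systems with modal or fractional damping. The original theorem is recovered from the case of zero defect.

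## 1 Introduction

A flexible structure with colocated force actuators and position sensors has a negative imaginary transfer function. Lanzon and Petersen (2008) proved that, under assumptions on the instantaneous gains, the DC loop gain decides whether a stable system of this kind is stabilised by a strictly negative imaginary controller. Imaginary-axis poles were admitted by Xiong et al. (2010) and free body dynamics by Mabrok et al. (2014). For rational systems, Lanzon and Chen (2017) removed the assumptions on the instantaneous gains.

Irrational transfer functions were treated by Khong, Petersen and Rantzer (2018), abbreviated below as KPR. Their main theorem concerns a negative imaginary $G_1$ and a strictly negative imaginary $G_2$. It says that the loop $[\tau G_1,G_2]$ is stable for every $\tau\in[0,1]$ exactly when complementary IQCs hold at frequencies $0$ and $\infty$. Determinant conditions for the same homotopy, in the rational case, appear in Khong, Zhao and Lanzon (2023).

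These theorems give no information once the negative imaginary property fails, and an arbitrarily small delay or sensor offset can make it fail. A violation can be compensated frequency by frequency, for example by a small-gain condition (Patra and Lanzon, 2011) or, in the passivity setting, by an excess of passivity (Jane-Soneira et al., 2026). This gives up the static nature of the test. Without further information, stability itself cannot be retained: a stable rational controller that stabilises all negative imaginary plants with $G_1(0)\le I$ must be strictly negative imaginary (Khong, Zhao and Lanzon, 2023, Thm. 5).

This paper shows that static data still control the unstable poles. The violation is summarised by one matrix per system, its *defect*, which is assumed finite. Poles at the origin are excluded, but infinitely many other imaginary-axis poles are allowed. If the IQCs of KPR hold for the gains shifted by the defects, then any $k$ unstable closed-loop poles satisfy
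$$
\sum_{i=1}^k\arcsin\frac{\Re s_i}{|s_i|}\le\phi_1+\dots+\phi_k .
$$
For $n\times n$ systems, the $\phi_i$ come from the eigenvalues of one explicit $2n\times2n$ matrix, and they vanish when the defects do (Theorem 7). When one system is static and the other symmetric, a refined form of these inequalities determines exactly which finite sets can occur among the unstable poles. In general, the bound on the total angle loses at most a factor of four (Theorem 11). For damped symmetric systems, the same angles yield tests for internal stability that need no negative imaginary hypothesis (Theorem 13 and Corollary 14).

Bounding zeros of Cauchy transforms by viewing them as eigenvalues is an idea of Hansmann and Katriel (2013), who obtained Blaschke-type estimates for scalar functions on the disc. Conditions on sums of arguments arise for rank-one perturbations of Jacobi matrices in Kozhan and Tyaglov (2023). The matrix tools used here are the phase inequalities of Horn and Steinberg (1959) and Wang et al. (2020).

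Section 2 defines the systems considered. Section 3 proves the main theorem and Section 4 the converse bounds. Damped systems are treated in Section 5, and the theorem of KPR is recovered in Section 6. Sections 7 and 8 contain examples and conclusions.

## 2 Notation and preliminaries

Let $\mathbb C_+$ be the open right half plane. For $s\in\mathbb C_+$, put
$$\theta(s):=\arcsin(\Re s/|s|)\in(0,\pi/2].$$
A pole at $s$ has damping ratio $-\sin\theta(s)$. The spectral norm is written $\|\cdot\|$, and $\operatorname{He}X:=(X+X^*)/2$. The positive and negative parts of a Hermitian $X$ are $[X]_\pm\ge0$, so that $X=[X]_+-[X]_-$.

Transfer functions are square, analytic in $\mathbb C_+$ and real, meaning $G(\bar s)=\overline{G(s)}$. They are *symmetric* if $G=G^T$. For $n\times n$ systems, the positive feedback loop $[\tau G_1,G_2]$ is *internally stable* if
$$
H_\tau:=\begin{bmatrix}I&-G_2\\-\tau G_1&I\end{bmatrix}^{-1}
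$$
is analytic and bounded in $\mathbb C_+$. Its *unstable poles* are the zeros of $\det(I-\tau G_1G_2)$ in $\mathbb C_+$. Zeros and eigenvalues are always counted with multiplicity. The sum of $\theta$ over all unstable poles is the *total angle* $\Theta$.

**Definition 1.** For a real symmetric $P\ge0$, let $\mathbf F(P)$ be the set of functions
$$
F(s)=\int_{\mathbb R\setminus\{0\}}\frac{\omega}{\omega+js}\,\mu(d\omega),\tag{1}
$$
where $\mu$ is a positive semidefinite matrix measure of total mass $P$ with $\mu(-E)=\overline{\mu(E)}$. For real symmetric $D$, $P\ge0$ and $Q\ge0$, let
$$
\mathbf D(D,P,Q):=\{D+F_+-F_-:\ F_+\in\mathbf F(P),\ F_-\in\mathbf F(Q)\}.
$$
The matrix $Q$ is the *defect* of this class.

The kernel in (1) has modulus at most $1/\sin\theta(s)$. By dominated convergence, each $G\in\mathbf D(D,P,Q)$ has the limits $G(\infty)=D$ and $G(0)=D+P-Q$ along the positive real axis. The class is therefore specified by the two static gains and the defect.

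The basic scalar example is the undamped mode $g_\nu(s):=\nu^2/(s^2+\nu^2)\in\mathbf F(1)$. If $G$ is symmetric, $F_\pm$ may be replaced by $(F_\pm+F_\pm^T)/2$. The measures are then real and even, and the kernel in (1) may be replaced by $g_\omega(s)$.

A defect can be computed from the frequency response. Call $G$ *regular* if it extends continuously to $\bar{\mathbb C}_+\cup\{\infty\}$, except at finitely many points $j\omega_k$ with $\omega_k\in\mathbb R\setminus\{0\}$, at which $R_k:=\lim_{s\to j\omega_k}(s-j\omega_k)jG(s)$ exists and is Hermitian. Put
$$
\rho(\omega):=\frac{j[G(j\omega)-G(j\omega)^*]}{2\pi\omega}.
$$
The negative imaginary class $\mathbf N$ of KPR consists of the regular $G$ with $\rho\ge0$ and $R_k/\omega_k\ge0$. The strict class $\mathbf N_s$ consists of those with no exceptional points and $\rho(\omega)>0$ for $\omega\neq0$. Here their definitions are read with the usual conventions that systems are real and that continuity on the axis is continuity from the closed half plane.

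**Proposition 2.** *Let $G$ be regular, and suppose that*
$$
Q:=\int_{\mathbb R}[\rho(\omega)]_-\,d\omega+\sum_k[R_k/\omega_k]_-
$$
*is finite. Then $G(0)$ and $G(\infty)$ are symmetric, and*
$$G\in\mathbf D\big(G(\infty),\,G(0)-G(\infty)+Q,\,Q\big).$$

**Proof.** If the real matrix $G(0)$ were not symmetric, the traceless matrix $j[G(0)-G(0)^T]$ would have a negative eigenvalue. Then $[\rho]_-$ would not be integrable at $0$. The same argument applies at $\infty$. Define
$$
E(s):=\frac{G(0)-G(s)}{s}-\sum_k\frac{R_k/\omega_k}{s-j\omega_k}+\int\frac{[\rho(\omega)]_-}{s-j\omega}\,d\omega .
$$
Fix a vector $x$ and consider the harmonic function $u:=x^*(\operatorname{He}E)x$. Let $\mathcal E:=\{0\}\cup\{j\omega_k\}$.

Together, the first two terms of $E$ vanish at infinity and are $o(1/|s-s_0|)$ at each $s_0\in\mathcal E$. The Hermitian part of the third term is $\pi$ times the Poisson integral of $[\rho]_-$, and so is nonnegative. At $j\omega\notin\mathcal E$, the function $u$ has the continuous boundary value $\pi x^*[\rho(\omega)]_+x\ge0$.

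Remove half-discs of radius $r$ centred on $\mathcal E$. On their arcs $u\ge-o(1/r)$, and from a fixed point the arcs have harmonic measure $O(r)$. The minimum principle, with $r\to0$, gives $u\ge0$. By the Herglotz theorem,
$$
u(s)=c\,\Re s+\int\Re\frac1{s-j\omega}\,\eta(d\omega),\qquad c\ge0,\quad\eta\ge0,
$$
and $\eta=x^*[\rho]_+x\,d\omega$ away from $\mathcal E$. There are no atoms on $\mathcal E$, because $\sigma u(s_0+\sigma)\to0$ as $\sigma\downarrow0$. Since $\sigma E(\sigma)$ has a finite limit as $\sigma\to\infty$, it follows that $c=0$ and that $\eta$ is finite.

Thus $[\rho]_+$ is integrable, and $E(s)-\int[\rho]_+(s-j\omega)^{-1}d\omega$ has zero Hermitian part. This analytic function is constant, and it tends to zero as $s\to+\infty$. Hence
$$
\frac{G(0)-G(s)}s=\int\frac{\mu(d\omega)}{s-j\omega},\qquad \mu:=\rho\,d\omega+\sum_k\frac{R_k}{\omega_k}\delta_{\omega_k}.\tag{2}
$$
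Multiplying by $s$ and letting $s\to+\infty$ shows that $\mu$ has mass $G(0)-G(\infty)$. Realness of $G$ gives the conjugate symmetry of $\mu$. Finally, use $1-s/(s-j\omega)=\omega/(\omega+js)$, and split the density and the atoms into their positive and negative parts. ∎

In particular, members of $\mathbf N$ have zero defect. Every stable proper rational $G$ with symmetric $G(0)$ and $G(\infty)$ has finite defect.

Call $T=X+jY$, with $X,Y$ Hermitian, *accretive* if $X>0$. Its *phases* $\alpha_1(T)\ge\alpha_2(T)\ge\cdots$ are the arctangents of the eigenvalues of $X^{-1}Y$. They are invariant under congruence, and $\arg x^*Tx$ lies between the extreme phases. Majorisation of real vectors is denoted by $\prec$.

**Lemma 3.**

(a) *If $T_1,T_2$ are accretive, then $T_1T_2$ has no eigenvalue in $(-\infty,0]$. The principal arguments of any $k$ of its eigenvalues sum to at most $\sum_{i\le k}(\alpha_i(T_1)+\alpha_i(T_2))$.*

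(b) *Let $\lambda_1,\dots,\lambda_N$ be nonzero, with $(\arg\lambda_i)\prec\alpha\in(-\pi/2,\pi/2)^N$. Then there are real symmetric $X>0$ and $Y$ such that $X+jY$ has eigenvalues $\lambda_i$ and phases $\alpha$.*

**Proof.** In (a), an eigenvalue $\lambda\le0$ would give $x^*T_2x=\lambda x^*T_1^{-1}x$ for some $x\ne0$, which is impossible on taking real parts. The inequality is Theorem 6.2 of Wang et al. (2020).

With Hermitian $X,Y$, part (b) goes back to Horn and Steinberg (1959), and a short argument is included. Consider the upper triangular matrices congruent to $\operatorname{diag}(e^{j\alpha_i})$. By Schur's theorem, the diagonal of such a matrix can be reordered at will. Let $T'$ be its leading $2\times2$ block. By convexity of the numerical range, $v_1$ can be chosen so that $\arg v_1^*T'v_1$ is any given value between the two diagonal arguments. Choose $v_2\ne0$ with $v_2^*T'v_1=0$. The two vectors are independent because $v_1^*T'v_1\neq0$.

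Congruence by $[v_1\ v_2]\oplus I$ keeps the matrix triangular and preserves the sum of these two arguments. Finitely many such steps lead from $\alpha$ to any vector that it majorises. A positive diagonal congruence then adjusts the moduli, giving a matrix $X'+jY'$ with the required eigenvalues and phases.

The passage to real matrices follows Helton and Spitkovsky (2012). It uses the theorem of Helton and Vinnikov (2007), in the form given by Lewis et al. (2005): if $p(t,a,b)$ is a real homogeneous polynomial of degree $N$, with $p(1,0,0)=1$ and with only real roots in $t$ for real $a,b$, then $p=\det(tI+aX+bY)$ for some real symmetric $N\times N$ matrices $X,Y$. Apply this to $p=\det(tI+aX'+bY')$. Setting $b=0$ shows that $X>0$. Setting $t=0$ shows that the phases are unchanged. Setting $(a,b)=(1,j)$ shows that the eigenvalues are unchanged. ∎

## 3 Transfer functions with finite defect

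This section first bounds the zeros of a single matrix function, and then applies the bound to the feedback loop.

**Definition 4.** A triple $(A,P,Q)$ of real symmetric $m\times m$ matrices with $P,Q\ge0$ is *admissible* if $A-P$ and $A+Q$ are nonsingular and have the same inertia. Its *defect angles* $\phi_1\ge\dots\ge\phi_m$ in $[0,\pi/2)$ are defined by
$$
\tan^2\phi_i=\lambda_i\big((A-P)^{-1}P\,(A+Q)^{-1}Q\big).\tag{3}
$$
Put $\phi_i:=0$ for $i>m$, and define
$$
\Phi(A,P,Q):=\sum_i\phi_i,\qquad
\gamma(A,P,Q):=\min\{1,\ \lambda_{\min}(I-A^{-1}P),\ \lambda_{\min}(I+A^{-1}Q)\}.
$$

By monotonicity of eigenvalues, all symmetric matrices between $A-P$ and $A+Q$ are nonsingular and share their inertia. The next lemma shows, among other things, that the $\phi_i$ and $\gamma$ are well defined.

**Lemma 5.** *Let $(A,P,Q)$ be admissible, with $P=B_+^*B_+$ and $Q=B_-^*B_-$. Put*
$$
B:=\begin{bmatrix}B_+\\B_-\end{bmatrix},\qquad\Sigma:=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
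T:=I-BA^{-1}B^*\Sigma=\begin{bmatrix}X_+&-W\\W^*&X_-\end{bmatrix},
$$
*where $X_\pm=I\mp B_\pm A^{-1}B_\pm^*$ and $W=-B_+A^{-1}B_-^*$. Then:*

(a) *$\operatorname{He}T=\operatorname{diag}(X_+,X_-)\ge\gamma I>0$.*

(b) *Apart from zeros, the singular values of $C:=X_+^{-1/2}WX_-^{-1/2}$ are the $\tan\phi_i$, and the phases of $T$ are the $\pm\phi_i$.*

(c) *If $I+\Delta$ is nonsingular and $M=A-B^*\Sigma(I+\Delta)^{-1}B$, then*
$$
\det M\,\det(I+\Delta)=\det A\,\det(T+\Delta).\tag{4}
$$
*When these determinants are nonzero,*
$$
M^{-1}=A^{-1}+A^{-1}B^*\Sigma(T+\Delta)^{-1}BA^{-1}.\tag{5}
$$

**Proof.** For $t\in[0,1]$,
$$\det(I-tB_+A^{-1}B_+^*)=\det(A-tP)/\det A\ne0.$$
Hence $X_+>0$, and likewise $X_->0$. Apart from the eigenvalue $1$, their spectra are those of $I-A^{-1}P$ and $I+A^{-1}Q$. This proves (a).

Next, $(A-P)A^{-1}B_+^*=B_+^*X_+$ and $(A+Q)A^{-1}B_-^*=B_-^*X_-$. By cyclic permutation of factors, $C^*C$ has the same nonzero eigenvalues as
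$$
(A^{-1}B_+^*X_+^{-1}B_+)(A^{-1}B_-^*X_-^{-1}B_-)=(A-P)^{-1}P(A+Q)^{-1}Q.
$$
Since $T$ is congruent to $\begin{bmatrix}I&-C\\C^*&I\end{bmatrix}$, part (b) follows. Part (c) consists of the determinant and inversion formulas for Schur complements. ∎

**Proposition 6.** *Let $(A,P,Q)$ be admissible, and let $M=A-F_++F_-$ with $F_+\in\mathbf F(P)$ and $F_-\in\mathbf F(Q)$. Any $k$ zeros $s_1,\dots,s_k\in\mathbb C_+$ of $\det M$ satisfy*
$$
\sum_{i=1}^k\theta(s_i)\le\sum_{i=1}^k\phi_i.\tag{6}
$$
*Whenever $\theta(s)>\phi_1$,*
$$
\|M(s)^{-1}\|\le\|A^{-1}\|+\frac{\|A^{-1}\|^2\,\|P+Q\|}{\gamma\sin(\theta(s)-\phi_1)}.\tag{7}
$$
*If $M$ is symmetric, both statements hold with each $\phi_i$ replaced by $\phi_i/2$, provided that the zeros in (6) are taken from the open first quadrant.*

**Proof.** *Finitely many atoms.* Suppose first that both measures have finite support. Stack the square roots of their atoms to form $B_\pm$. Then $M$ has the form in Lemma 5(c) with $\Delta=js\Gamma$, where $\Gamma$ is real and diagonal and lists the reciprocals of the positions of the atoms.

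By (4), the numbers $z_i:=-js_i$ are eigenvalues of $\Gamma^{-1}T$ in the open lower half plane. Both $T\Sigma$ and $\Gamma\Sigma$ are Hermitian, so $\det(T-z\Gamma)$ is a real polynomial. The $\bar z_i$ are therefore eigenvalues too. One of $z_i^2$ and $\bar z_i^2$ has argument $2\theta(s_i)$. Consequently
$$
(\Gamma^{-1}T)^2=(\Gamma^{-1}T\Gamma^{-1})\,T
$$
has $k$ eigenvalues with arguments $2\theta(s_1),\dots,2\theta(s_k)$. Although $\Gamma$ is indefinite, the two factors on the right are accretive and have the same phases. Lemmas 3(a) and 5(b) give (6).

For a unit vector $x$, the number $w:=x^*Tx$ satisfies $|w|\ge\gamma$ and $|\arg w|\le\phi_1$. The number $x^*\Delta x$ lies on the line $js\mathbb R$, which meets the real axis at the angle $\theta(s)$. Hence
$$\|(T+\Delta)x\|\ge|w+x^*\Delta x|\ge\gamma\sin(\theta(s)-\phi_1),$$
and (5) gives (7).

*The symmetric case.* With the kernel $g_\omega$, the same construction gives $\Delta=s^2\Gamma$ with $\Gamma>0$. If $s_i$ is a zero in the first quadrant, then $\bar s_i$ is also a zero. Thus $-\bar s_i^2$, which has argument $2\theta(s_i)$, is an eigenvalue of $\Gamma^{-1}T$. The phases of $\Gamma^{-1}$ vanish, so Lemma 3(a) gives $2\sum_{i\le k}\theta(s_i)\le\sum_{i\le k}\phi_i$.

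Moreover, $-x^*\Delta x$ lies on a ray of argument $\pm2\theta(s)$. The angle $\chi\in[0,\pi]$ between this ray and $w$ is at least $2\theta(s)-\phi_1$. The distance from $w$ to the ray is at least $|w|\sin(\chi/2)$. This gives (7) with $\phi_1/2$.

*General measures.* Choose odd step functions $\pi_N$ on $\mathbb R\setminus\{0\}$, each with finitely many nonzero values, such that $\pi_N(\omega)\to\omega$. Push both measures forward by $\pi_N$. This preserves their masses and symmetries. The resulting functions $M_N$ are locally uniformly bounded and converge pointwise to $M$ by dominated convergence. They therefore converge locally uniformly in $\mathbb C_+$.

The bound (7) passes to the limit. Since $\phi_1<\pi/2$, it shows that $\det M\not\equiv0$. By Hurwitz's theorem, any $k$ zeros of $\det M$ are limits of $k$ zeros of $\det M_N$, so (6) also passes to the limit. The symmetric statements follow in the same way. ∎

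Now fix two classes $\mathbf D_i:=\mathbf D(D_i,P_i,Q_i)$, $i=1,2$, of $n\times n$ systems. Define the *shifted gains*
$$
U_i:=G_i(0)+Q_i=D_i+P_i,\qquad L_i:=G_i(\infty)-Q_i=D_i-Q_i,
$$
which are the same for all $G_i\in\mathbf D_i$. The *loop triple* is
$$
\mathcal A_\tau:=\begin{bmatrix}-\tau D_1&I\\I&-D_2\end{bmatrix},\qquad
\mathcal P_\tau:=\begin{bmatrix}\tau P_1&0\\0&P_2\end{bmatrix},\qquad
\mathcal Q_\tau:=\begin{bmatrix}\tau Q_1&0\\0&Q_2\end{bmatrix}.
$$
When it is admissible, its defect angles are written $\phi_i(\tau)$ and their sum $\Phi(\tau)$. The function
$$
M_\tau:=\begin{bmatrix}-\tau G_1&I\\I&-G_2\end{bmatrix}
$$
has the form in Proposition 6 for this triple. It is obtained from $H_\tau^{-1}$ by exchanging the block rows. Hence $\|H_\tau\|=\|M_\tau^{-1}\|$, and the zeros of $\det M_\tau$ in $\mathbb C_+$ are the unstable poles.

**Theorem 7.** *The following are equivalent.*

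(i) *There are Hermitian $\Pi_0,\Pi_\infty\in\mathbb C^{2n\times2n}$ such that*
$$
\begin{bmatrix}\tau K_2\\I\end{bmatrix}^*\Pi\begin{bmatrix}\tau K_2\\I\end{bmatrix}>0\quad\forall\tau\in[0,1],\qquad
\begin{bmatrix}I\\K_1\end{bmatrix}^*\Pi\begin{bmatrix}I\\K_1\end{bmatrix}\le0
$$
*hold both for $(K_1,K_2,\Pi)=(U_1,U_2,\Pi_0)$ and for $(K_1,K_2,\Pi)=(L_1,L_2,\Pi_\infty)$.*

(ii) *Neither $U_1U_2$ nor $L_1L_2$ has an eigenvalue in $[1,\infty)$.*

(iii) *$\|H_\tau(s)\|$ is bounded uniformly over real $s>0$, $\tau\in[0,1]$, $G_1\in\mathbf D_1$ and $G_2\in\mathbf D_2$.*

*If they hold, the loop triple is admissible for every $\tau\in[0,1]$. Moreover, for all $G_i\in\mathbf D_i$, any $k$ unstable poles of $[\tau G_1,G_2]$ satisfy*
$$
\sum_{i=1}^k\theta(s_i)\le\sum_{i=1}^k\phi_i(\tau),\qquad\text{so that}\qquad\Theta\le\Phi(\tau).
$$
*In the sector $\theta(s)>\phi_1(\tau)$, the norm $\|H_\tau(s)\|$ obeys the bound (7) for the loop triple. If $G_1$ and $G_2$ are symmetric, the refinements in Proposition 6 apply.*

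**Proof.** The equivalence of (i) and (ii) is the separation argument used by KPR. Condition (ii) says that $I-\tau K_1K_2$ is nonsingular for $\tau\in[0,1]$, for both pairs. In that case $\Pi=[-K_1\ \ I]^*[-K_1\ \ I]$ satisfies (i). Conversely, if $x=\tau K_1K_2x\ne0$, then
$$
\begin{bmatrix}\tau K_2\\I\end{bmatrix}x=\begin{bmatrix}I\\K_1\end{bmatrix}\tau K_2x,
$$
and the two inequalities in (i) contradict each other.

Assume (ii). The matrices $\mathcal A_\tau-\mathcal P_\tau$ and $\mathcal A_\tau+\mathcal Q_\tau$ have the form $\begin{bmatrix}-\tau K_1&I\\I&-K_2\end{bmatrix}$. They are nonsingular for all $\tau\in[0,1]$, so their inertias do not depend on $\tau$. At $\tau=0$ each has a zero diagonal block of order $n$, and hence exactly $n$ negative eigenvalues. The loop triple is therefore admissible, and Proposition 6 gives the stated bounds. For real $s>0$ one has $\theta(s)=\pi/2$, and the right side of (7) is a continuous function of $\tau\in[0,1]$ alone. This proves (iii).

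Assume (iii), and take the symmetric systems $G_i=D_i+g_\nu P_i-g_{1/\nu}Q_i$. Then $G_i(1)\to U_i$ as $\nu\to\infty$, and $G_i(1)\to L_i$ as $\nu\to0$. A limit of matrices with uniformly bounded inverses is nonsingular. Hence (ii) holds. ∎

**Remark 8.** The bounds for a single value of $\tau$ need only admissibility of the loop triple at that value. They do not depend on the number of modes, their frequencies or their damping.

## 4 Necessity of the angle bounds

This section determines how far the bounds of Theorem 7 are attained. The first lemma places zeros at prescribed points.

**Lemma 9.** *Let $(A,P,Q)$ be admissible. Let $s_1,\dots,s_k$, $k\ge0$, be points of the open first quadrant, ordered so that $\theta(s_i)$ is nonincreasing, with*
$$
2\sum_{i=1}^l\theta(s_i)\le\sum_{i=1}^l\phi_i,\qquad l=1,\dots,k.\tag{8}
$$
*Then there are symmetric rational $F_+\in\mathbf F(P)$ and $F_-\in\mathbf F(Q)$ such that the zeros of $\det(A-F_++F_-)$ in $\mathbb C_+$ include $s_1,\dots,s_k$ and have total angle $\Phi$.*

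**Proof.** Take $N>\max(m,k)$ so large that
$$\epsilon:=\frac{\Phi-2\sum_i\theta(s_i)}{N-k}$$
exceeds no $2\theta(s_i)$ and no nonzero $\phi_i$. Put $\lambda_i:=-\bar s_i^2$ for $i\le k$, and $\lambda_i:=e^{j\epsilon}$ for $k<i\le N$.

Then $(\arg\lambda_i)\prec(\phi_1,\dots,\phi_N)$. Indeed, the totals agree, and (8) covers the partial sums of length $l\le k$. For $l>k$, either $\phi_l>0$, in which case $\epsilon\le\phi_i$ for $k<i\le l$, or $\phi_l=0$, in which case $\sum_{i\le l}\phi_i=\Phi$.

Let $X,Y$ be given by Lemma 3(b). The real matrix $R:=\begin{bmatrix}X&-Y\\Y&X\end{bmatrix}$ has the eigenvalues $\lambda_i$ and $\bar\lambda_i$. Apply Lemma 5 with real $N\times m$ factors $B_\pm$. The real matrices $C$ and $X^{-1/2}YX^{-1/2}$ have the same singular values, so
$$C=O_+X^{-1/2}YX^{-1/2}O_-^T$$
for some orthogonal $O_\pm$. Put $S_\pm:=X_\pm^{1/2}O_\pm X^{-1/2}$ and $S:=\operatorname{diag}(S_+,S_-)$. Block multiplication gives $T=SRS^T$. Define
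$$
F_\pm(s):=B_\pm^T(I+s^2S_\pm S_\pm^T)^{-1}B_\pm .
$$
Diagonalising $S_\pm S_\pm^T>0$ writes these as finite sums of modes $g_\nu$, with real positive semidefinite coefficients that sum to $P$ and $Q$ respectively. By (4), the zeros of $\det(A-F_++F_-)$ in $\mathbb C_+$ are those of
$$
\det(T+s^2SS^T)=(\det S)^2\prod_{i=1}^N(s^2+\lambda_i)(s^2+\bar\lambda_i).
$$
Each nonreal $\lambda_i$ contributes a conjugate pair of zeros with $\theta=\tfrac12\arg\lambda_i$. Both claims follow. ∎

In a loop of two dynamic systems, the functions $F_\pm$ must be block diagonal. The next lemma limits the effect of this constraint.

**Lemma 10.** *Let $(A,P,Q)$ be admissible, with $P=P'+P''$ and $Q=Q'+Q''$, where all terms are real and positive semidefinite. Then*
$$
\begin{aligned}
\Phi(A,P,Q)&\le\Phi(A,P',Q)+\Phi(A-P',P'',Q),\\
\Phi(A,P,Q)&\le\Phi(A,P,Q')+\Phi(A+Q',P,Q'').
\end{aligned}
$$

**Proof.** All the triples are admissible, by the observation after Definition 4. By (3), $\Phi(A,P,Q)=\Phi(-A,Q,P)$. It is therefore enough to prove the first inequality.

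Let $Z(A):=I+Q^{1/2}A^{-1}Q^{1/2}$, and use Lemma 5 with $B_+=P^{1/2}$ and $B_-=Q^{1/2}$. Then $Z(A)=X_-$. The identity $(A-P)^{-1}=A^{-1}+A^{-1}B_+^*X_+^{-1}B_+A^{-1}$ gives
$$
Z(A-P)=X_-^{1/2}(I+C^*C)X_-^{1/2}.
$$
Thus $0<Z(A)\le Z(A-P)$, and the $\cos^2\phi_i$, $i\le m$, are the eigenvalues of $Z(A-P)^{-1}Z(A)$.

Apply this to each of the three triples. With $Z_0:=Z(A)$, $Z_1:=Z(A-P')$ and $Z_2:=Z(A-P)$, define
$$
V_0:=\begin{bmatrix}Z_0^{1/2}\\0\\0\end{bmatrix},\quad
V_1:=\begin{bmatrix}Z_0^{1/2}\\(Z_1-Z_0)^{1/2}\\0\end{bmatrix},\quad
V_2:=\begin{bmatrix}Z_0^{1/2}\\(Z_1-Z_0)^{1/2}\\(Z_2-Z_1)^{1/2}\end{bmatrix}.
$$
Then $V_a^TV_b=Z_{\min(a,b)}$. For $a<b$, the squared cosines of the principal angles between the ranges of $V_a$ and $V_b$ are therefore the eigenvalues of $Z_b^{-1}Z_a$. So the three values of $\Phi$ are the sums of the principal angles for the three pairs of subspaces. The sum of the principal angles is a metric on subspaces of a fixed dimension (Qiu et al., 2005), and the triangle inequality completes the proof. ∎

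**Theorem 11.** *Fix $\tau\in(0,1]$ for which the loop triple is admissible. Let $\Theta^*$ be the supremum of the total angle of $[\tau G_1,G_2]$ over $G_1\in\mathbf D_1$ and $G_2\in\mathbf D_2$.*

(a) *Suppose that $G_2$ is static, that is, $P_2=Q_2=0$. A finite list of points of the open first quadrant, ordered by nonincreasing $\theta$, occurs among the unstable poles for some symmetric $G_1\in\mathbf D_1$ if, and only if, it satisfies (8) with $\phi_i=\phi_i(\tau)$. Moreover $\Theta^*=\Phi(\tau)$, and a rational $G_1$ attains this value.*

(b) *In general, $\Phi(\tau)/4\le\Theta^*\le\Phi(\tau)$. If $Q_1=0$ or $Q_2=0$, then $\Theta^*\ge\Phi(\tau)/2$.*

**Proof.** The upper bounds and the necessity of (8) follow from Proposition 6. Put
$$\mathcal P^1:=\operatorname{diag}(\tau P_1,0),\qquad\mathcal P^2:=\operatorname{diag}(0,P_2),$$
and define $\mathcal Q^1,\mathcal Q^2$ likewise. The values of a positive semidefinite measure are dominated by its total mass. Hence a member of $\mathbf F(\mathcal P^a)$ or $\mathbf F(\mathcal Q^a)$ vanishes outside the $a$th diagonal block. In case (a), the function constructed in Lemma 9 therefore equals $M_\tau$ for a symmetric rational $G_1\in\mathbf D_1$. This proves (a).

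For $a,b\in\{1,2\}$, put $A_{ab}:=\mathcal A_\tau-(a-1)\mathcal P^1+(b-1)\mathcal Q^1$. Lemma 10 gives
$$
\Phi(\tau)\le\sum_{a,b}\Phi(A_{ab},\mathcal P^a,\mathcal Q^b).
$$
There are four terms, and two of them vanish if $Q_1=0$ or $Q_2=0$. It remains to show that each term is at most $\Theta^*$.

Fix $a,b$, and let $F_\pm$ be given by Lemma 9 for $(A_{ab},\mathcal P^a,\mathcal Q^b)$. Put $f_1:=g_{1/\nu}$ and $f_2:=g_\nu$. The function
$$
\mathcal A_\tau-F_+-f_a\mathcal P^{3-a}+F_-+f_b\mathcal Q^{3-b}
$$
equals $M_\tau$ for some $G_1\in\mathbf D_1$ and $G_2\in\mathbf D_2$. As $\nu\to\infty$, it converges locally uniformly in $\mathbb C_+$ to $A_{ab}-F_++F_-$. Hurwitz's theorem gives $\Theta^*\ge\Phi(A_{ab},\mathcal P^a,\mathcal Q^b)$. ∎

**Remark 12.** The lower bounds on $\Theta^*$ persist when the supremum is restricted to stable rational systems. To see this, replace each mode $g_\nu$ by $\nu^2/(s^2+\delta s+\nu^2)$, which lies in $\mathbf F(1)$ by Proposition 2, and let $\delta\downarrow0$. If $Q_2=0$ and $P_2>0$, the systems $G_2$ obtained in this way belong to $\mathbf N_s$.

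## 5 Damped transfer functions

Enough damping turns the angle bounds into conditions for internal stability. The first result allows infinitely many modes, with coefficients of either sign, and includes first-order lags.

**Theorem 13.** *Let $\zeta>0$. For $i=1,2$, let*
$$
G_i(s)=D_i+\sum_k\frac{R_{ik}}{1+b_{ik}s+a_{ik}s^2},\qquad a_{ik}\ge0,\quad b_{ik}>0,\quad b_{ik}\ge2\zeta\sqrt{a_{ik}},
$$
*where $D_i$ and $R_{ik}$ are real symmetric and $\sum_k\|R_{ik}\|<\infty$. Put $P_i:=\sum_k[R_{ik}]_+$ and $Q_i:=\sum_k[R_{ik}]_-$. Fix $\tau\in[0,1]$. Suppose that the loop triple $(A,P,Q)$ is admissible and that*
$$
\tan\phi_1<2\zeta\sqrt{\gamma_0},\qquad\gamma_0:=\gamma(A-P+Q,\,Q,\,P).\tag{9}
$$
*Then $[\tau G_1,G_2]$ is internally stable.*

**Proof.** Let $A_0:=A-P+Q$. The triple $(A_0,Q,P)$ is admissible, since $A_0-Q=A-P$ and $A_0+P=A+Q$. Thus $\gamma_0>0$.

Each mode is stable, and $|1+bj\omega-a\omega^2|^2\ge\min(1/4,2\zeta^2)$. The series therefore converge uniformly on the compact set $\bar{\mathbb C}_+\cup\{\infty\}$. Hence $M_\tau$ is continuous there, with $M_\tau(\infty)=A$. It suffices to rule out $M_\tau(s)v=0$ with $v\ne0$ and $s\in\bar{\mathbb C}_+$. By realness, assume that $\Im s\ge0$.

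Stack the square roots of the positive and negative parts of the modal coefficients of $\operatorname{diag}(\tau G_1,G_2)$ into bounded operators $B_\pm:\mathbb C^{2n}\to\ell^2$. Then $M_\tau(s)=A-B^*\Sigma(I+\Delta)^{-1}B$, where $\Delta$ is diagonal with entries $\delta_l=b_ls+a_ls^2$.

The operator $T=I-BA^{-1}B^*\Sigma$ is the direct sum of an identity and a matrix as in Lemma 5, acting on $\operatorname{ran}B_+\oplus\operatorname{ran}B_-$. Also $T^{-1}=I+BA_0^{-1}B^*\Sigma$, so
$$
\operatorname{He}(T^{-1})=\operatorname{diag}(I+B_+A_0^{-1}B_+^*,\ I-B_-A_0^{-1}B_-^*)\ge\gamma_0I.
$$
Put $x:=(I+\Delta)^{-1}Bv$, which is square summable. From $Av=B^*\Sigma x$ it follows that $x\ne0$ and $(Tx)_l=-\delta_lx_l$. With $r:=\Re\,x^*Tx>0$, the properties of $T$ give
$$
|\Im\,x^*Tx|\le r\tan\phi_1,\qquad\|Tx\|^2\le r/\gamma_0 .
$$
Let $t_l:=\max(-\Re\delta_l,0)^{1/2}$. Then $t_l\le\sqrt{a_l}\,\Im s$, and so $\Im\delta_l\ge b_l\Im s\ge2\zeta t_l$. The moments $m_p:=\sum_lt_l^p|x_l|^2$ therefore satisfy
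$$
r\le m_2,\qquad2\zeta m_1\le r\tan\phi_1,\qquad m_4\le r/\gamma_0 .
$$
Hölder's inequality $m_2^3\le m_1^2m_4$ now gives $\tan^2\phi_1\ge4\zeta^2\gamma_0$, contrary to (9). ∎

With zero defects, (9) holds for every $\zeta>0$. Section 7.1 shows that the constant $2$ in (9) cannot be increased.

Replacing $s$ by $s^\beta$, as in the time-fractional wave equation, is another form of damping. Here the threshold is exact under static feedback.

**Corollary 14.** *Let $0<\beta<1$. Suppose that condition (i) of Theorem 7 holds and that $\phi_1(\tau)<(1-\beta)\pi$ for all $\tau\in[0,1]$. Then the loops $[\tau G_1(s^\beta),G_2(s^\beta)]$, with $\tau\in[0,1]$ and symmetric $G_i\in\mathbf D_i$, are internally stable with a common bound on their closed-loop gains. If $P_2=Q_2=0$, both conditions are also necessary for this conclusion.*

**Proof.** The map $s\mapsto s^\beta$ sends $\mathbb C_+$ onto the sector $\theta>(1-\beta)\pi/2$. Sufficiency follows from the symmetric form of (7) and continuity in $\tau$.

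Condition (i) is necessary because the proof that (iii) implies (ii) used only symmetric systems. Suppose that $P_2=Q_2=0$ and $\phi_1(\tau)\ge(1-\beta)\pi$, which forces $\tau>0$. Theorem 11(a) then places a pole of $H_\tau$ on the edge of the sector, so $H_\tau$ is unbounded inside it. ∎

## 6 Relation to existing results

The main theorem of KPR follows from Theorem 7 with zero defects. Strictness is needed only on the imaginary axis.

**Corollary 15 (KPR).** *Let $G_1\in\mathbf N$ and $G_2\in\mathbf N_s$. Then $[\tau G_1,G_2]$ is internally stable for all $\tau\in[0,1]$ if, and only if, condition (i) of Theorem 7 holds with $U_i=G_i(0)$ and $L_i=G_i(\infty)$.*

**Proof.** By Proposition 2, one may take $Q_1=Q_2=0$. If every $H_\tau$ is bounded, letting $s\to0$ and $s\to\infty$ gives (ii), and hence (i).

Conversely, assume (i). All defect angles vanish, so $H_\tau$ is analytic in $\mathbb C_+$. By (ii) and continuity, it is bounded near $0$ and $\infty$. By compactness and realness, it remains to bound it near each $j\omega_0$ with $\omega_0>0$.

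Strictness makes $G_2(j\omega_0)$ nonsingular. Near $j\omega_0$, the Schur complement of $-G_2$ in $M_\tau$ is $J:=G_2^{-1}-\tau G_1$, and
$$
\frac{J(s)}s=\frac{G_2(s)^{-1}-\tau G_1(0)}s+\tau\,\frac{G_1(0)-G_1(s)}s .
$$
By (2), the second term has nonnegative Hermitian part in $\mathbb C_+$. The first term is continuous at $j\omega_0$, where its Hermitian part is
$$\frac{1}{2\omega_0}\,G_2^{-1}\,j(G_2-G_2^*)\,G_2^{-*}>0.$$
Thus $J^{-1}$ is bounded near $j\omega_0$. By block inversion, so is $M_\tau^{-1}$. ∎

The criteria of Lanzon and Chen (2017) and Khong, Zhao and Lanzon (2023) also require zero defects. On the other hand, the former allow poles at the origin, which are not covered here.

## 7 Numerical examples

Take $n=1$ and $\tau=1$, and suppose that $Q_1=0$ or $Q_2=0$. Then only $\phi_1$ can be nonzero. Taking determinants in the identity
$$I+(A-P)^{-1}P(A+Q)^{-1}Q=(A-P)^{-1}(A-P+Q)(A+Q)^{-1}A$$
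gives
$$
\cos^2\Phi=\frac{(1-U_1U_2)(1-L_1L_2)}{(1-G_1(0)G_2(0))(1-G_1(\infty)G_2(\infty))}.\tag{10}
$$

### 7.1 Rational transfer functions

Let $0<\epsilon<1$, $a_\pm:=1\mp\epsilon$, $G_2=1$ and
$$
G_1(s)=\frac{\epsilon}{1+2\zeta\sqrt{a_+}\,s+a_+s^2}-\frac{\epsilon}{1+2\zeta\sqrt{a_-}\,s+a_-s^2}.
$$
Here $P_1=Q_1=\epsilon$. Condition (ii) holds, $\sin\Phi=\epsilon$ and $\gamma_0=1-\epsilon$. The characteristic polynomial is
$$
\prod_\pm\big(a_\pm(1+s^2)+2\zeta\sqrt{a_\pm}\,s\big)+\epsilon^2 .
$$
For $\zeta=0$, its roots satisfy $-s^2=1\pm j\tan\Phi$. There are two unstable poles, each with $\theta=\Phi/2$, so the bound is attained.

For $\zeta>0$, Theorem 13 gives stability above a threshold $\zeta=\epsilon/2+O(\epsilon^2)$. Now put $\zeta=c\epsilon$ and $s=j+\epsilon w$. After division by $\epsilon^2$, the polynomial converges to $1-4(w+c)^2$ as $\epsilon\to0$. The root $w=\tfrac12-c$ shows that the loop is unstable for $c<\tfrac12$ and small $\epsilon$. Hence the constant $2$ in (9) is optimal.

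### 7.2 Irrational transfer functions

Consider a unit string, fixed at one end and forced at the other. Place the position sensor at a distance $\epsilon\in(0,1)$ from the actuator. With $\omega_k=(k-\tfrac12)\pi$,
$$
G_1(s)=\frac{\sinh((1-\epsilon)s)}{s\cosh s}=\sum_{k\ge1}\frac{2\cos\epsilon\omega_k}{s^2+\omega_k^2}.
$$
Infinitely many coefficients are negative, however small $\epsilon$ is. Splitting $2\cos=(1+\cos)-(1-\cos)$ gives $G_1\in\mathbf D(0,1-\epsilon/2,\epsilon/2)$. For $G_2=-1$, Theorem 7 and (10) yield
$$
\Theta\le\arcsin(\sqrt\epsilon/2).
$$
Here $\gamma_0=1/2$. If each mode is given a damping ratio of at least $\zeta$, Theorem 13 gives internal stability whenever $\zeta^2>\epsilon/(8-2\epsilon)$. For $\epsilon=0.01$, the undamped loop has total angle below $2.87^\circ$, and damping of $3.6\%$ is enough for stability.

Finally, let $G_1$ be any member of $\mathbf F(p)$ with $p>0$, and let $G_2(s)=\kappa e^{-hs}/(s+1)$ with $\kappa,h>0$. For $G_2$, the density $\rho$ is nonnegative when $|\omega|\le\pi/(2h)$, and $|\rho(\omega)|\le\kappa/(\pi\omega^2)$ everywhere. Proposition 2 gives $Q_2\le4\kappa h/\pi^2$. If $p\kappa(1+4h/\pi^2)<1$, then (ii) holds and
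$$
\Theta\le\arcsin\left(\frac2\pi\sqrt{\frac{p\kappa h}{1-p\kappa}}\right).
$$
The total angle caused by the delay is thus $O(\sqrt h)$, uniformly over all such plants.

## 8 Conclusions

The static IQCs of negative imaginary theory remain informative for systems with finite defect, once the gains are shifted by the defects. They bound the angles of all unstable poles together, and with modal or fractional damping they give tests for internal stability of symmetric systems. The exact worst-case total angle for two dynamic systems has been determined only up to a factor of four. Closing this gap and admitting poles at the origin are left open.
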